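# Distributed Policy Optimization under Partial Observability: A Short Proof of Linear Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the global convergence theorem of Zhang, Salgia and Chi for a natural actor-critic method in which $M$ clients jointly optimize a Partially Observable Markov Decision Process (POMDP). We give a short, self-contained proof for the same algorithm and the same learning rates. The proof never estimates local drift and imports no convergence theorem for local SGD. Both inner loops are affine, so the mean of the clients obeys an exact linear recursion. Moreover, after an initial phase, each round of the critic is a convex combination of powers of a single contraction, even though the server extrapolates. The original proof discards a lower-order transient of the actor. We keep this term explicit and show by example that it cannot be discarded unconditionally.

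**Keywords:** partial observability, natural actor-critic, linear speedup, local updates

## 1 Introduction

In partially observable reinforcement learning, an agent chooses actions from a history of observations because the state is hidden. Training such agents takes many trajectories, which are often collected on parallel machines. Zhang, Salgia and Chi [15] analyze a distributed actor-critic method for this setting. Their main result [15, Theorem 3] bounds its suboptimality by initialization, optimization, evaluation and approximation errors, the middle two of which decrease as $M^{-1/2}$.

Most of their proof controls how far the clients move between synchronizations. For the critic this takes a chain of seven lemmas. For the actor it is delegated to a theorem on local SGD [6]. In this work, we show that neither estimate is needed.

### 1.1 Contributions

- *Proof:* Section 5 proves the main theorem in full from four short lemmas and the usual regret calculation. One recursion serves both the actor and the critic.
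- *Technique:* The critic's server step is at least $16$, so the server update is not an average. We observe that the round map is nevertheless a polynomial with nonnegative coefficients in a contraction. Its norm is then bounded by evaluating that polynomial at one number.
- *Scope:* The printed bound omits the actor's transient, which is dropped in [15, Eq. (62)]. We prove the bound for every number of local steps with this term restored, and hence the printed bound whenever that omission is valid. Without such a condition the printed bound is false (Appendix B).

Appendix A is a supplement that the main theorem does not need. It proves [15, Theorem 1] with all of its drift terms deleted.

### 1.2 Related Work

**Partially observable policy optimization.** The regret calculation in Section 5.1 is due to Agarwal et al. [1]. It builds on the performance difference identity [7] and was carried over to POMDPs in [3, 15]. We claim no novelty for it.

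**Local updates.** Woodworth et al. [14] observed that, on quadratics, the mean iterate of local SGD behaves like a minibatch iterate; see also [5]. Lemma 1 is their observation. Linearity is also exploited for distributed temporal difference (TD) learning with one-shot averaging [12] and periodic averaging [9]. These analyses use plain averaging at the server. A separate server learning rate is studied for local SGD in [8] and for TD in [13], whose drift argument [15] refines.

**Contractivity.** Lemma 3 is a finite-horizon version of known stability estimates for TD [2, 10]. The nonnegative-coefficient argument in Lemma 4 is borrowed from the analysis of ODE solvers, where it is called absolute monotonicity [11]. Our contribution is to apply it to the server update, which brings the critic within reach of Lemma 1.

| Step | Proof in [15] | This paper |
|---|---|---|
| Critic, one round | Lemmas 3, 4, 6, 8, 9, 10 | One identity, Lemmas 3 and 4 |
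| Critic, local drift | Lemma 5 | Not needed |
| Critic, summation over rounds | Referred to earlier work | Lemma 2 |
| Actor, regression | Main theorem of [6] | Lemmas 1 and 2 |

Table 1: Ingredients of the two proofs.

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbb I$ for the identity. The symbol $\lesssim$ hides constants that depend at most on the constant $a$ in (2). It hides no logarithms.

**The POMDP Model.** The model has horizon $H$, discount $\gamma\in(0,1)$, hidden states $S_h$, observations $O_h$, finitely many actions and rewards $r_h=r_h(S_h,A_h)\in[0,1]$. Let $Z_h=(O_0,A_0,\dots,O_h)$ and $\bar Z_h=(Z_h,A_h)$. A policy draws $A_h\sim\pi_h(\cdot|Z_h)$. Define
$$\mathsf Q_h^\pi=\mathbb E^\pi\Big[\sum_{t=h}^{H-1}\gamma^{t-h}r_t\,\Big|\,\bar Z_h\Big],\qquad \mathsf V_h^\pi=\mathbb E^\pi[\mathsf Q^\pi_h|Z_h],\qquad \mathsf A_h^\pi=\mathsf Q_h^\pi-\mathsf V_h^\pi .$$
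Set $\mathsf V^\pi=\mathbb E\,\mathsf V_0^\pi$ and let $\pi^\star$ be an optimal policy. Sums over $h$ run from $0$ to $H-1$, and values and features with index $H$ are zero. For a sequence of functions $u=(u_h(\bar Z_h))_h$, put
$$\|u\|_\pi^2=\mathbb E^\pi\sum_h\gamma^hu_h^2,\qquad \langle u\rangle_\star=\mathbb E^{\pi^\star}\sum_h\gamma^hu_h .$$

**Policy Parametrization.** Policies have the softmax form $\pi_h^\theta(a_h|z_h)\propto\exp f_\theta(z_h,a_h;h)$. The Fisher matrix is the symmetric matrix with $\omega^\top\mathcal F_\theta\,\omega=\|\omega^\top\nabla\ln\pi^\theta\|_{\pi^\theta}^2$.

**Linear Function Approximation.** We assume $\mathsf Q_h^\pi=\phi_h^\top\psi_h^\pi$ for known features $\phi_h=\phi_h(\bar Z_h)\in\mathbb R^{d_Q}$, and we stack the blocks $\psi_h$ into one vector $\psi$. The normalization is $\|\phi_h\|\le1$ and $\|\psi^\pi\|^2\le Hd_Q$, as in [15, Eq. (24)]. The error of an estimate $\widehat{\mathsf Q}$ is $\mathcal E=\frac12\|\widehat{\mathsf Q}-\mathsf Q^\pi\|_\pi^2$. For $\widehat{\mathsf Q}_h=\phi_h^\top\psi_h$ it satisfies $\mathcal E(\psi)\le\frac12\|\psi-\psi^\pi\|^2$.

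**Distributed Optimization.** The $M$ clients share the POMDP. Every stochastic gradient uses a fresh, independent trajectory.

## 3 Algorithm Design

We recall the algorithm DPAC of [15]. In round $r=0,\dots,R-1$, it evaluates $\pi_r=\pi^{\theta_r}$, computes a direction $\omega_r$, and sets $\theta_{r+1}=\theta_r+\eta\omega_r$. The constants in the learning rates are defined in Section 4.

### 3.1 Policy Evaluation

The critic runs $R_e$ rounds of $K_e$ local steps, and $T_e=R_eK_e$. Its semi-gradient $g$ has blocks
$$g_h(\psi)=\gamma^h\phi_h\big(\phi_h^\top\psi_h-r_h-\gamma\phi_{h+1}^\top\psi_{h+1}\big).$$
In round $n$, each client starts at the server iterate $\widetilde\psi^n$, with $\widetilde\psi^0=0$, and takes $K_e$ steps $\psi\leftarrow\psi-\alpha_ng(\psi)$. If $\bar\psi$ is the mean of the results, the server sets
$$\widetilde\psi^{n+1}=(1-\eta_n)\widetilde\psi^n+\eta_n\bar\psi. \tag{1}$$
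For a constant $a>9/2$, the parameters are
$$0<\alpha_n\le\frac{\nu}{16T_e},\qquad \iota_n:=\eta_n\alpha_nK_e=\frac{a}{\nu(n+a)},\qquad R_0=\frac{128a}{\nu^2}\le R_e. \tag{2}$$
The output is $\widehat\psi=\sum_{R_0\le n\le R_e}w_n\widetilde\psi^n$, where the weights $w_n\propto(n+2)^2$ sum to one.

### 3.2 Policy Improvement

Starting from zero, each client takes $K$ stochastic gradient steps on
$$\mathcal L_r(\omega)=\|\widehat{\mathsf Q}-\omega^\top\nabla f_{\theta_r}\|_{\pi_r}^2,\qquad\text{with step sizes }\ \zeta_k=\frac4{\mu_F(k+b)} .$$
The clients average their iterates every $I$ steps, and $\omega_r$ is the mean of the final iterates. In [15], $b=qI+4$ with restrictions on $q$ and $I$. We allow any $b\ge4$ and any $I$. The policy step is $\eta=\sqrt{2D/(\beta W^2R)}$.

Let $\omega_r^\star$ minimize $\mathcal L_r$, and let $\epsilon_{\rm app}=\frac1R\sum_r\mathbb E\,\mathcal L_r(\omega_r^\star)$, as in [15, Eq. (59)].

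## 4 Main Results with Discussion

### 4.1 Policy Evaluation

**Assumption 1** (Critic; Definitions 1–3 of [15]). *For each evaluated policy $\pi$:*

1. *$\mathbb E^\pi\|g(\psi)\|\le G$ at the iterates $\psi$;*
2. *$\mathbb E^\pi\|g_h(\psi)-\mathbb E^\pi g_h(\psi)\|^2\le\sigma_g^2$ at the iterates $\psi$, for every $h$;*
3. *$\Sigma:=\operatorname{diag}_h\big(\gamma^h\mathbb E^\pi\phi_h\phi_h^\top\big)\succeq\mu_\phi\mathbb I$ with $\mu_\phi>0$. We write $\nu=(1-\gamma)\mu_\phi$.*

Item 3 is the feature condition for stacked parameters, which is how it is used in [15, Eq. (25)]. Item 1 is weaker than its counterpart in [15], which asks for the bound at every $\psi$. An affine map with invertible linear part cannot satisfy that.

**Theorem 1** (Critic). *Under Assumption 1,*
$$\mathbb E\,\mathcal E(\widehat\psi)\lesssim\frac{H\sigma_g^2}{\nu^2MT_e}+\frac{G^2}{\nu^6R_e^4}. \tag{3}$$

Since $R_e\ge\nu^{-2}$, the last term is at most $G^2/(\nu^2R_e^2)$. This is the form in which $G$ enters the proof of the main theorem of [15].

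### 4.2 Policy Improvement

**Assumption 2** (Actor; Definitions 4–9 of [15]).

1. *$D_{KL}(\pi_h^\star(\cdot|z_h)\,\|\,\pi^{\theta_0}_h(\cdot|z_h))\le D$, and $\nabla\ln\pi_h^\theta(a_h|z_h)$ is $\beta$-Lipschitz in $\theta$.*
2. *The stochastic gradients of $\mathcal L_r$ have variance at most $\sigma_w^2$ at the iterates.*
3. *The client iterates and $\omega_r^\star$ have norm at most $W$ almost surely.*
4. *$\mu_F\mathbb I\preceq2\mathcal F_{\theta_r}\preceq L\mathbb I$ with $\mu_F>0$.*
5. *$\kappa:=\frac1R\sum_r\mathbb E\kappa_r<\infty$, where $\kappa_r=\mathbb E^{\pi^\star}[d\mathbb P^{\pi^\star}/d\mathbb P^{\pi_r}]$ and $\mathbb P^\pi$ is the trajectory law.*

Let $\Lambda$ bound the smoothness constants $\|\nabla^2\mathcal L_r\|$. The proof in [15] takes $\Lambda=L$ when it applies [6]; we allow the two to differ. Let $k_0\ge0$ be the least integer with $k_0+b\ge4\Lambda/\mu_F$. The actor's transient is
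$$\delta_K=W\sqrt L\,\Big(\frac{k_0+b}{K+b}\Big)^4 .$$
Finally, write $\mathrm{Gap}=\mathsf V^{\pi^\star}-\frac1R\sum_r\mathbb E\,\mathsf V^{\pi_r}$.

**Theorem 2** (Actor). *Suppose Assumption 2 holds and the critic's expected error $\mathcal E$, averaged over the $R$ rounds, is $\epsilon_{\rm eval}$. Then*
$$\mathrm{Gap}\le HW\sqrt{\frac{2\beta D}R}+\sqrt{\kappa H}\left(\sqrt{\frac{8L\sigma_w^2}{\mu_F^2MK}+2\delta_K^2}+\sqrt{2\epsilon_{\rm eval}}+\sqrt{\epsilon_{\rm app}}\right).$$

Exact evaluation, the setting of [15, Theorem 2], is the case $\epsilon_{\rm eval}=0$.

### 4.3 The Actor-critic Framework

The proof of [15, Theorem 3] uses a critic schedule for which [15, Eq. (42)] holds. Of the requirements behind that equation we need only
$$\frac{G^2}{R_e^2}\lesssim\frac{H(d_Q+\sigma_g^2)}{MT_e}. \tag{4}$$

**Theorem 3** (Main theorem). *Under Assumptions 1 and 2 and the schedule (4),*
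$$\mathrm{Gap}\lesssim HW\sqrt{\frac{\beta D}R}+\frac1{\mu_F}\sqrt{\frac{\kappa HL\sigma_w^2}{MK}}+\frac1\nu\sqrt{\frac{\kappa H^2(d_Q+\sigma_g^2)}{MT_e}}+\sqrt{\kappa H\epsilon_{\rm app}} \tag{5}$$
*whenever $\delta_K^2\lesssim L\sigma_w^2/(\mu_F^2MK)$. For arbitrary $K$, the bound holds with $\sqrt{\kappa H}\,\delta_K$ added.*

Inequality (5) is [15, Eq. (17)].

*Remark 1 (The transient).* Eq. (62) of [15] absorbs into the variance term a transient equal to $(b/(K+b))^3$ times the initial excess loss. The corrected version of the theorem cited there [6, Theorem 1] requires $b\ge4\Lambda/\mu_F$. In that range, $\delta_K^2$ can be replaced by $(b/(K+b))^8$ times the same excess loss, averaged over rounds (end of Section 5.1). Thus (5) holds whenever that step of [15] is justified.

*Remark 2 (Linear speedup).* The choices in [15] are $R=MK$, $T_e=K$ and $1\le I\lesssim(K^2/M)^{1/3}$. They give
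$$\delta_K\lesssim W\sqrt L\,(q+\Lambda/\mu_F)^4(MK)^{-4/3}.$$
The first three terms of (5) sum to order $\sqrt{C/(MK)}$, where
$$C=H^2W^2\beta D+\kappa HL\sigma_w^2/\mu_F^2+\kappa H^2(d_Q+\sigma_g^2)/\nu^2 .$$
So the transient is of lower order. For small $\epsilon$, each client needs $2MK^2=O(C^2/(M\epsilon^4))$ trajectories to come within $\epsilon$ of the approximation floor.

## 5 Proofs

Two standard facts serve both inner loops.

**Lemma 1** (Averaging, after [14]). *Let $J$ be a fixed matrix. Suppose client $m$ updates*
$$x^{k+1,m}=x^{k,m}-\alpha_k(Jx^{k,m}+\xi^{k,m}),$$
*and the iterates are replaced by their mean at prescribed times. Given the past, let the $M$ noises $\xi^{k,m}$ be independent and centered, with second moments at most $\sigma^2$. Then the client means satisfy*
$$\bar x^{k+1}=(\mathbb I-\alpha_kJ)\bar x^k-\alpha_k\bar\xi^k,$$
*where the $\bar\xi^k$ are martingale differences with $\mathbb E\|\bar\xi^k\|^2\le\sigma^2/M$.*

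*Proof.* Average the update over $m$. Synchronization does not change the mean, and the variances of independent noises add. □

**Lemma 2** (Recursion, after [4]). *Let $p\ge2$ and $n_0+c\ge p$. For $n\ge n_0$, let $x_{n+1}=P_nx_n+e_n$, where $P_n$ is deterministic, $e_n$ is centered given $x_n$, and*
$$\|P_n\|\le1-\frac p{n+c},\qquad \mathbb E\|e_n\|^2\le\frac v{(n+c)^2}.$$
*Then for $n\ge n_0$,*
$$\mathbb E\|x_n\|^2\le\Big(\frac{n_0+c}{n+c}\Big)^{2p}\mathbb E\|x_{n_0}\|^2+\frac v{n+c}.$$

*Proof.* With $t=n+c$, we have $\mathbb E\|x_{n+1}\|^2\le(1-p/t)^2\,\mathbb E\|x_n\|^2+v/t^2$. Induct on $n$, using
$$1-\frac pt\le\Big(1-\frac1t\Big)^p\le\Big(\frac t{t+1}\Big)^p,\qquad \frac{(1-p/t)^2}t+\frac1{t^2}\le\frac{t-1}{t^2}\le\frac1{t+1}.\qquad\square$$

### 5.1 Policy Improvement

*Proof of Theorem 2.* Let $s_r=\nabla\ln\pi^{\theta_r}$. The centering map $u_h\mapsto u_h-\mathbb E^{\pi_r}[u_h|Z_h]$ does not increase $\|\cdot\|_{\pi_r}$. It sends $\mathsf Q^{\pi_r}$ to $\mathsf A^{\pi_r}$ and $\nabla f_{\theta_r}$ to $s_r$. The triangle inequality therefore gives
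$$\Delta_r:=\|\mathsf A^{\pi_r}-\omega_r^\top s_r\|_{\pi_r}\le\|\mathsf Q^{\pi_r}-\widehat{\mathsf Q}\|_{\pi_r}+\sqrt{\mathcal L_r(\omega_r^\star)}+\sqrt{L/2}\,\|\omega_r-\omega_r^\star\|. \tag{6}$$
The same map shows that $B:=\nabla^2\mathcal L_r\succeq2\mathcal F_{\theta_r}\succeq\mu_F\mathbb I$.

**Regression.** Condition on everything before the regression in round $r$. Then $\nabla\mathcal L_r(\omega)=B(\omega-\omega_r^\star)$, and $\|\mathbb I-\zeta_kB\|\le1-4/(k+b)$ for $k\ge k_0$. Apply Lemma 1 to the errors $\omega-\omega_r^\star$, which have norm at most $2W$. Lemma 2, with $p=4$, $c=b$ and $v=16\sigma_w^2/(\mu_F^2M)$, yields
$$\frac L2\,\mathbb E\|\omega_r-\omega_r^\star\|^2\le2\delta_K^2+\frac{8L\sigma_w^2}{\mu_F^2MK}. \tag{7}$$
If $K<k_0$, then (7) follows directly from the bound $2W$.

**Regret.** The law of $(S_h,O_{h+1})$ given $\bar Z_h$ does not depend on the policy, because the action probabilities cancel in Bayes' rule. Hence $\mathsf Q_h^{\pi_r}=\mathbb E^{\pi^\star}[r_h+\gamma\mathsf V_{h+1}^{\pi_r}|\bar Z_h]$, and telescoping in $h$ gives
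$$\mathsf V^{\pi^\star}-\mathsf V^{\pi_r}=\langle\mathsf A^{\pi_r}\rangle_\star .$$
A change of measure and Cauchy–Schwarz give $\langle u\rangle_\star\le\sqrt{\kappa_rH}\,\|u\|_{\pi_r}$ for every $u$. Smoothness gives $\eta\,\omega_r^\top s_r\le\ln(\pi_{r+1}/\pi_r)+\beta\eta^2W^2/2$. Together,
$$\mathsf V^{\pi^\star}-\mathsf V^{\pi_r}\le\frac1\eta\Big\langle\ln\frac{\pi_{r+1}}{\pi_r}\Big\rangle_\star+\frac{H\beta\eta W^2}2+\sqrt{\kappa_rH}\,\Delta_r .$$
The logarithms telescope to $\langle\ln(\pi_R/\pi_0)\rangle_\star\le\langle\ln(\pi^\star/\pi_0)\rangle_\star\le HD$, since KL divergence is nonnegative. Average over $r$, take expectations, and apply Cauchy–Schwarz:
$$\mathrm{Gap}\le\frac{HD}{\eta R}+\frac{H\beta\eta W^2}2+\sqrt{\kappa H}\Big(\frac1R\sum_r\mathbb E\Delta_r^2\Big)^{1/2}.$$
The first two terms sum to $HW\sqrt{2\beta D/R}$. Bound the third by (6), (7) and Minkowski's inequality. □

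For Remark 1, suppose $k_0=0$. Apply Lemma 2 only to the centered part of the error, which starts at zero. The expected error is $y=-\prod_{k<K}(\mathbb I-\zeta_kB)\,\omega_r^\star$. The factors commute with $B$, so
$$y^\top\mathcal F_{\theta_r}y\le\tfrac12y^\top By\le\Big(\frac b{K+b}\Big)^8\big(\mathcal L_r(0)-\mathcal L_r(\omega_r^\star)\big).$$

### 5.2 Policy Evaluation

The semi-gradient is affine in $\psi$, and its mean vanishes at $\psi^\pi$ by the Bellman equation. So $\mathbb E^\pi g(\psi)=J(\psi-\psi^\pi)$ for a matrix $J$, which need not be symmetric.

**Lemma 3** (Contraction). $\|\mathbb I-J\|\le1-\nu/2$.

*Proof.* Given $x$, put $u_h=\gamma^{h/2}\phi_h^\top x_h$ and $d_h=u_h-\sqrt\gamma\,u_{h+1}$. Then $(Jx)_h=\mathbb E[\gamma^{h/2}\phi_hd_h]$. It follows that $x^\top Jx=\mathbb E\sum_hu_hd_h$ and $\|Jx\|^2\le\mathbb E\sum_hd_h^2$. Since $d_h^2-2u_hd_h=\gamma u_{h+1}^2-u_h^2$,
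$$\|x-Jx\|^2\le\|x\|^2-(1-\gamma)\,\mathbb E\sum_hu_h^2=\|x\|^2-(1-\gamma)x^\top\Sigma x\le(1-\nu)\|x\|^2.\qquad\square$$

Let $x_n=\widetilde\psi^n-\psi^\pi$. Unrolling Lemma 1 over round $n$ and substituting in (1) gives the identity $x_{n+1}=P_nx_n+e_n$, where
$$P_n=(1-\eta_n)\mathbb I+\eta_n(\mathbb I-\alpha_nJ)^{K_e},\qquad e_n=-\eta_n\alpha_n\sum_{k<K_e}(\mathbb I-\alpha_nJ)^{K_e-1-k}\bar\xi^k. \tag{8}$$
The matrix $\mathbb I-\alpha_nJ=(1-\alpha_n)\mathbb I+\alpha_n(\mathbb I-J)$ has norm at most one. Martingale differences are orthogonal, so
$$\mathbb E\|e_n\|^2\le\eta_n^2\alpha_n^2K_e\frac{H\sigma_g^2}M=\frac v{(n+a)^2},\qquad v:=\frac{a^2H\sigma_g^2}{\nu^2MK_e}. \tag{9}$$

**Lemma 4** (One round). *If $\iota_n\le1$, then $\|P_n\|\le1-2/(n+a)$.*

*Proof.* We have $P_n=\chi(\mathbb I-J)$ for the polynomial
$$\chi(t)=1-\eta_n+\eta_n(1-\alpha_n+\alpha_nt)^{K_e}.$$
Its nonconstant coefficients are nonnegative. So is its constant coefficient, because $\chi(0)\ge1-\iota_n$ by Bernoulli's inequality. Lemma 3 then gives $\|P_n\|\le\chi(1-\nu/2)$. With $y=\alpha_nK_e\nu/2\le1/32$,
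$$\chi(1-\nu/2)\le1-\eta_n(1-e^{-y})\le1-\frac{63}{64}\eta_ny=1-\frac{63\,a}{128(n+a)}\le1-\frac2{n+a}.\qquad\square$$

*Proof of Theorem 1.* Let $n_0$ be the first round with $\iota_{n_0}\le1$, so that $n_0+a\le2a/\nu<R_0$. Lemma 3 and Assumption 1 give $\frac\nu2\|x_{n_0}\|\le\|Jx_{n_0}\|\le G$. By (9), Lemma 4, and Lemma 2 with $p=2$ and $c=a$,
$$\big(\mathbb E\|x_n\|^2\big)^{1/2}\lesssim\frac G{\nu^3(n+2)^2}+\sqrt{\frac v{n+2}}\qquad(n\ge R_0).$$
The mean of $(n+2)^2$ over $R_0\le n\le R_e$ is at least $(R_e+2)^2/4$. Therefore
$$\sum_nw_n(n+2)^{-t}\le4(R_e+2)^{-t}\qquad(0\le t\le2). \tag{10}$$
Minkowski's inequality applied to $\widehat\psi-\psi^\pi=\sum_nw_nx_n$ now gives (3). □

*Proof of Theorem 3.* Apply Theorem 1 conditionally on $\theta_r$. By $R_e\ge\nu^{-2}$ and (4),
$$\epsilon_{\rm eval}\lesssim\frac{H(d_Q+\sigma_g^2)}{\nu^2MT_e}.$$
Substitute this in Theorem 2. □

## 6 Conclusion and Future Work

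The linear speedup of DPAC follows from the exact evolution of the client mean and one contraction estimate. The argument relies on affine updates and a shared environment. It would be interesting to know whether the polynomial argument of Lemma 4 also shortens the analysis of heterogeneous clients, for which the mean no longer obeys a closed recursion at each step.

## A Distributed TD Learning without a Gradient Bound

Section 5.2 used $G$ only to pass over the early rounds, in which $\iota_n>1$. Those rounds can also be estimated directly.

**Proposition 1.** *Under items 2 and 3 of Assumption 1,*
$$\mathbb E\,\mathcal E(\widehat\psi)\lesssim\frac{Hd_Q}{R_e^3}+\frac{H\sigma_g^2}{\nu^2MT_e}.$$

This implies [15, Theorem 1]. It also shows that (4) may be replaced by $R_e^3\gtrsim MT_e$ in Theorem 3.

*Proof.* It suffices to show that
$$\|P_{n-1}\cdots P_i\|\lesssim\Big(\frac{i+a}{n+a}\Big)^{3/2}\qquad(0\le i\le n,\ n\ge R_0). \tag{11}$$
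Indeed, (8), (9) and orthogonality then give $\mathbb E\|x_n\|^2\lesssim Hd_Q/(n+2)^3+v/(n+2)$, and (10) finishes the proof.

Let $N=a/\nu$. Lemma 4 gives (11) when $i+a\ge N$, so assume $i+a<N$. We use Cauchy's integral formula, a standard tool in stability analysis, on the boundary of
$$\Omega=\bigcup_{a/(1-\gamma)\le\ell\le N}\{z\in\mathbb C:|z-\ell|\le\ell/5\}.$$

**Resolvent.** Write $J=\Sigma^{1/2}(\mathbb I-U)\Sigma^{1/2}$. By the formula for $J$ in the proof of Lemma 3, $U$ is strictly block upper triangular, and $\|U\|\le1$ by Cauchy–Schwarz. Thus $NJ$ has the same eigenvalues as $N\Sigma$, and they lie in $[a/(1-\gamma),N]$. For $z\in\partial\Omega$, the block diagonal matrix $Y=(z(N\Sigma)^{-1}-\mathbb I)^{-1}$ has norm at most $5$. Since $(YU)^H=0$,
$$\|(z\mathbb I-NJ)^{-1}\|=\Big\|(N\Sigma)^{-1/2}\sum_{k<H}(-YU)^kY\,(N\Sigma)^{-1/2}\Big\|\le5^H. \tag{12}$$

**Scalar product.** Summing a geometric series in (8) gives $P_{n-1}\cdots P_i=\Phi(NJ)$, where
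$$\Phi(z)=\prod_{j=i}^{n-1}\Big(1-\frac{c_j(z)}{j+a}\Big),\qquad c_j(z)=\frac z{K_e}\sum_{k<K_e}\Big(1-\frac{\alpha_jz}N\Big)^k .$$
Let $z$ lie in the disc of $\Omega$ centered at $\ell$. Then $|1-\alpha_jz/N|\le1$, so
$$|c_j(z)-z|\le\frac{\alpha_jK_e|z|^2}{2N}\le\frac\ell{20},\qquad\text{and hence}\qquad |c_j(z)-\ell|\le\frac\ell4 .$$
With $t=j+a$, the $j$-th factor of $\Phi$ has modulus at most $5\ell/(4t)$ if $t<\ell$, and at most $1-3\ell/(4t)$ otherwise. If there are $k$ factors of the first kind, their product is at most $(5\ell/4)^k/k!\le e^{5\ell/4}$. The factors of the second kind begin at some $t\le i+a+\ell$. Hence
$$|\Phi(z)|\le e^{5\ell/4}\varrho^{3\ell/4},\qquad \varrho:=\frac{i+a+\ell}{n+a}\le\min\Big\{\frac\nu{64},\ \ell\,\frac{i+a}{n+a}\Big\}.$$

The last block of $\Sigma$ shows that $\nu\le\gamma^{H-1}\le e^{-(1-\gamma)(H-1)}$. Also $3\ell/4-3/2\ge15/(8(1-\gamma))$, because $a>9/2$. Therefore $\nu^{3\ell/4-3/2}\le5^{1-H}$. Use the second bound on $\varrho$ for $\varrho^{3/2}$ and the first for the remaining power:
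$$|\Phi(z)|\le\ell^{3/2}e^{5\ell/4}\,64^{3/2-3\ell/4}\,5^{1-H}\Big(\frac{i+a}{n+a}\Big)^{3/2}\lesssim e^{-|z|}\,5^{-H}\Big(\frac{i+a}{n+a}\Big)^{3/2}. \tag{13}$$

The boundary $\partial\Omega$ consists of two segments on rays from the origin and arcs of the two extreme discs. Each piece contributes at most $1$ to $\oint e^{-|z|}|dz|$. Cauchy's formula for $\Phi(NJ)$, with (12) and (13), proves (11). □

## B The Actor's Transient Cannot Be Omitted

**Proposition 2.** *Without a condition on the transient, the bounds in [15, Theorems 2 and 3] are false.*

*Proof.* Take $H=2$, $\gamma=1/3$, one observation and actions $\{0,1\}$. The rewards $(r_0,r_1)$ are $(2/3,0)$ if $A_0=0$ and $(0,1)$ if $A_0=1$. Under every policy, $(\mathsf Q_0,\mathsf Q_1)$ equals $(2/3,0)$ or $(1/3,1)$, respectively. In both cases $\mathsf Q_0^2+\gamma\mathsf Q_1^2=4/9$. Let $\theta_0=0$ and
$$f_\theta(\bar z_0;0)=\mathsf Q_0\sin\theta,\qquad f_\theta(\bar z_1;1)=\mathsf Q_1\sin\theta+a_1\cos\theta .$$
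The Fisher information $\cos^2\theta\operatorname{Var}(\mathsf Q_0)+\gamma\sin^2\theta\operatorname{Var}(A_1)$ is continuous, positive and periodic, so it is bounded away from zero. By periodicity, $D,\beta,\kappa,L,\Lambda$ can be bounded by absolute constants, with $L=\Lambda\ge1$. The parameter $0$ is strictly worse than $\pi/2$.

Take $K=2$, $I=1$, $R=M^2$ and $\mu_F=32/(9(2b+1))$. Fix $b$ large enough for the Fisher lower bound to hold. Then $q=b-4$ and $I$ meet the restrictions of [15, Theorem 2]. There are only two steps, so $W$ and $\sigma_w$ can be chosen independently of $M$.

**Exact evaluation.** At $\theta=0$, every sample loss equals $\frac49(\omega-1)^2$. The two steps give
$$\omega_r-1=-\Big(1-\frac{2b+1}b\Big)\Big(1-\frac{2b+1}{b+1}\Big)=-1 .$$
So $\omega_r=0$ and the policy never moves. Thus $\epsilon_{\rm app}=0$ and $\mathrm{Gap}$ is a positive constant, while the bound in [15, Theorem 2] tends to zero as $M\to\infty$.

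**TD evaluation.** Take $\phi_h=\mathsf Q_h$ and $K_e=1$, so that $\psi^\pi=(1,1)$. In terms of the error $(y_0,y_1)=\psi-\psi^\pi$, the sample semi-gradient is
$$\big(\mathsf Q_0^2y_0-\gamma\mathsf Q_0\mathsf Q_1y_1,\ \ \gamma\mathsf Q_1^2y_1\big).$$
Since $0\le\gamma\mathsf Q_1\le\mathsf Q_0\le1$, rounds with $\iota_n\le1$ do not increase $\|y\|_\infty$. The number of earlier rounds is fixed. Hence the iterates are bounded, and $G,\sigma_g,W,\sigma_w$ can be chosen independently of $M$ and $T_e$.

Fix $M$ and let $T_e\to\infty$. By Theorem 1 and continuity of the policy update, each $\theta_r$ tends to $0$ in probability, and $\epsilon_{\rm app}\to0$ by bounded convergence. So $\mathrm{Gap}$ tends to the same positive constant, while the right side of (5) tends to $O(M^{-1/2})$. Taking $M$ large completes the proof. □
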